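# Graph Covers and Diagonal Dominance without Perron–Frobenius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruozzi, Thaler, and Tatikonda characterized walk-summability and scaled diagonal dominance by the positive definiteness of graph covers. We give a short, self-contained proof of their theorem. The implications are arranged in a different cycle, in which each nontrivial step comes down to one inequality, and the scaling weights are found by minimizing a quadratic form over the simplex. The proof needs no Perron–Frobenius theory, no reduction to connected graphs, and no lifting of eigenvectors. The same argument yields the semidefinite version of the theorem.

## 1. Introduction

The min-sum algorithm attempts to minimize $\frac12 x^T\Gamma x-h^Tx$ by passing messages along the edges of the graph of $\Gamma$. Its updates are local, so it cannot tell this graph from a graph that covers it. It is therefore natural to ask when every cover of $\Gamma$ is positive definite.

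Throughout, $\Gamma\in\mathbb{R}^{n\times n}$ is symmetric with unit diagonal. Absolute values and inequalities of matrices and vectors are taken entrywise, and we set

$$A=|I-\Gamma|.$$

Thus $A$ is symmetric, $A_{ii}=0$, and $A_{ij}=|\Gamma_{ij}|$ for $i\ne j$. The answer to our question involves two conditions on $A$:

**Definition 1.1.** *We call $\Gamma$ **walk-summable** when $A$ has spectral radius $\rho(A)<1$.*

**Definition 1.2.** *We call $\Gamma$ **scaled diagonally dominant** when some vector $w>0$ satisfies $Aw<w$, that is, $\sum_{j\ne i}|\Gamma_{ij}|w_j<w_i$ for every $i$.*

Min-sum converges under the first condition by Malioutov et al. [3], and under the second by Moallemi and Van Roy [4]. In [1, Theorem 4.2], Ruozzi, Thaler, and Tatikonda proved that each condition holds exactly when all covers of $\Gamma$ are positive definite, and that it suffices to test 2-covers. Their proof rests on the Perron–Frobenius theorem. It reappears in [2, Appendix A], and Kelner et al. [5] repeat its construction of $w$. More recently, Watanabe [6, Sections 1.2 and 2.1] described the 2-cover criterion through the decomposition of a 2-cover into $\Gamma$ and a signed copy of $\Gamma$.

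In this work, we prove the full theorem from four elementary facts: the triangle inequality, the Cauchy–Schwarz inequality, the bound $x^TAx\le\rho(A)\|x\|^2$ for symmetric $A$, and the existence of a minimum on a compact set.

Each device we use has a history, and our contribution is the way they are combined. The 2-cover is the one chosen in [1]. Up to a change of sign on one sheet it is Gremban's construction (see [7, Appendix A]), and testing a 2-cover on antisymmetric vectors is familiar from Bilu and Linial [8]. Replacing a vector by its norms on the fibers is the discrete form of the "push down" used for Riemannian coverings in [9], and norms of blocks play a similar role in the vector-valued models of [6]. Minimization over the simplex is a standard technique for copositive matrices [10]. Finally, the equivalence of Definitions 1.1 and 1.2, with each other and with the positive definiteness of $I-A$, belongs to classical M-matrix theory [11, Chapter 6]. None of these results is assumed below.

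## 2. Preliminaries

This section only fixes notation.

### 2.1. Graph Covers

Let $G$ be the graph on $\{1,\dots,n\}$ whose edge set $E$ consists of the pairs $ij$ with $i<j$ and $\Gamma_{ij}\neq0$. It need not be connected.

**Definition 2.1.** *A **cover** of $G$ is a finite graph $H$ with a homomorphism $\phi:H\to G$ that maps the neighbors of each vertex $v$ bijectively onto the neighbors of $\phi(v)$. The set $\phi^{-1}(i)$ is the **fiber** over $i$. If every fiber has $k$ elements, then $H$ is a **$k$-cover**.*

Equivalently, each edge $ij$ of $G$ is replaced by a perfect matching between the fibers over $i$ and $j$. We record this matching by a permutation matrix $P_{ij}$. Every assignment of $k\times k$ permutation matrices to the edges defines a $k$-cover.

### 2.2. Quadratic Forms and Covers

**Definition 2.2.** *The **cover of $\Gamma$** determined by $H$ is the symmetric matrix $\widetilde\Gamma$, indexed by the vertices of $H$, with ones on the diagonal, the entry $\Gamma_{\phi(v)\phi(v')}$ for adjacent vertices $v,v'$, and zeros elsewhere.*

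For a vector $y$ on $H$, let $y_i$ denote its restriction to the fiber over $i$, and let $\|\cdot\|$ be the Euclidean norm. Then

$$y^T\widetilde\Gamma y=\sum_i\|y_i\|^2+2\sum_{ij\in E}\Gamma_{ij}\,y_i^TP_{ij}y_j. \tag{1}$$

We will compare (1) with the following form on $\mathbb{R}^n$:

$$q(x)=x^T(I-A)x=\sum_i x_i^2-2\sum_{ij\in E}|\Gamma_{ij}|\,x_ix_j. \tag{2}$$

## 3. Positive Definite Covers and Diagonal Dominance

**Example 3.1.** *Let $n=3$ and let every off-diagonal entry of $\Gamma$ equal $\gamma\in(0,1)$, so that $\Gamma$ is positive definite. (The cases $\gamma=.5$ and $\gamma=.6$ appear in [1].) The triangle $G$ is covered by a hexagon, on which the alternating vector has eigenvalue $1-2\gamma$. For $\gamma\ge\frac12$, this cover is not positive definite.*

The hexagon allows every edge to contribute negatively to (1) at the same time. The proof below shows that some 2-cover always allows this, and that no cover can do worse.

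**Theorem 3.2** (Ruozzi, Thaler, and Tatikonda [1]). *For every real symmetric matrix $\Gamma$ with unit diagonal, these four conditions are equivalent:*

1. *walk-summability of $\Gamma$;*
2. *scaled diagonal dominance of $\Gamma$;*
3. *positive definiteness of every cover of $\Gamma$;*
4. *positive definiteness of every 2-cover of $\Gamma$.*

*Proof.* We follow the cycle $2\Rightarrow1\Rightarrow3\Rightarrow4\Rightarrow2$.

- $(2\Rightarrow1)$ Let $w>0$ satisfy $Aw<w$, and let $Ax=\lambda x$ with $x\ne0$. Since $A$ is nonnegative and symmetric,

  $$|\lambda|\,w^T|x|=w^T|Ax|\le(Aw)^T|x|<w^T|x|. \tag{3}$$

  Hence $|\lambda|<1$.

- $(1\Rightarrow3)$ Given $y\neq0$ on any cover, set $x_i=\|y_i\|$. By Cauchy–Schwarz, $|y_i^TP_{ij}y_j|\le x_ix_j$. Comparing (1) with (2) gives

  $$y^T\widetilde\Gamma y\ge q(x)\ge(1-\rho(A))\|x\|^2>0. \tag{4}$$

- $(3\Rightarrow4)$ A 2-cover is a cover.

- $(4\Rightarrow2)$ Take the 2-cover with $P_{ij}=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ where $\Gamma_{ij}>0$ and $P_{ij}=I$ where $\Gamma_{ij}<0$. The unit vector $u=(1,-1)^T/\sqrt2$ satisfies $\Gamma_{ij}u^TP_{ij}u=-|\Gamma_{ij}|$, so substituting $y_i=x_iu$ turns (1) into (2). Hence $q(x)>0$ for all $x\ne0$.

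  Let $w$ minimize $q$ over the simplex $\{x\ge0:\sum_ix_i=1\}$. The derivative of $q$ at $w$ toward any vertex $e_i$ of the simplex is nonnegative. This derivative is $2(e_i-w)^T(I-A)w$, so

  $$w_i-(Aw)_i\ge q(w)>0\quad\text{for every } i. \tag{5}$$

  Therefore $w>Aw\ge0$. □

Three further statements follow with little effort:

1. The minimum eigenvalue over all covers is $1-\rho(A)$, and the 2-cover above attains it. The lower bound comes from the first two inequalities in (4), which hold for every $\Gamma$, together with $\|x\|=\|y\|$. For equality, let $z$ be a real unit eigenvector of $A$ whose eigenvalue has modulus $\rho(A)$. The unit vector with blocks $y_i=|z_i|u$ gives $y^T\widetilde\Gamma y=q(|z|)\le1-|z^TAz|=1-\rho(A)$.
2. Inequality (4) also holds for square-summable vectors on infinite covers, because a perfect matching still defines an isometry $P_{ij}$. Condition 3 may therefore include such covers.
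3. The version for an arbitrary positive diagonal $D$, stated in [2, Theorem 11], follows by applying the theorem to $D^{-1/2}\Gamma D^{-1/2}$. Walk-summability is defined through this matrix, its covers are diagonally congruent to those of $\Gamma$, and its weights $w$ correspond to the weights $D^{-1/2}w$ for $\Gamma$.

It is worth seeing where the savings arise. The proof in [1] and [2] follows the cycle $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow1$. It reduces to connected $G$ and takes for $w$ a Perron eigenvector of $A$. It quotes the fact that scaled diagonal dominance implies positive definiteness. To close the cycle, it lifts the Perron vector to a connected 2-cover, uses the uniqueness part of Perron–Frobenius to equate two spectral radii, and evaluates a Rayleigh quotient. The chosen cover can be disconnected, for instance when $G$ is a tree, so that step also needs a small repair.

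None of these steps occurs above. The weights need not form an eigenvector, and the single inequality (5) gives both their positivity and their dominance. Definiteness of all covers is proved directly in (4). Even the classical way of avoiding a Perron vector, the series $\sum_{t\ge0}A^t\mathbf 1$, is unnecessary. That series diverges when $\rho(A)=1$, whereas the minimizer over the simplex still exists, as we use next.

## 4. Semidefinite Covers and Weak Dominance

The boundary case is treated in [1, Theorem 5.3], using the following relaxed conditions.

**Definition 4.1.** *We call $\Gamma$ **weakly walk-summable** when $\rho(A)\le1$.*

**Definition 4.2.** *We call $\Gamma$ **weakly scaled diagonally dominant** when some vector $w>0$ satisfies $Aw\le w$.*

**Theorem 4.3.** *Theorem 3.2 remains true when conditions 1 and 2 are replaced by their weak forms, and definiteness is replaced by semidefiniteness in conditions 3 and 4.*

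*Proof.*

- $(2\Rightarrow1\Rightarrow3\Rightarrow4)$ Make the last inequality in each of (3) and (4) non-strict. In (3) we may still divide by $w^T|x|>0$.

- $(4\Rightarrow2)$ The same 2-cover shows that $q\ge0$. Fix a connected component $C$ of $G$, and let $w$ minimize $q$ over the points of the simplex supported on $C$. As in (5), we have $w_i-(Aw)_i\ge q(w)\ge0$ for all $i\in C$.

  If $w_i=0$ for some $i\in C$, then $(Aw)_i=0$, so $w$ vanishes at every neighbor of $i$. Repeating this, $w$ vanishes throughout $C$, contradicting $\sum_iw_i=1$. Thus $w>0$ on $C$. Since $A$ is zero between different components, the sum of these vectors over all components is the required weight vector. □
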